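\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\G}{\mathcal G}
\newcommand{\Disc}{\mathcal D}
\newcommand{\Nt}{N_{\mathrm{tube}}}
\newcommand{\Nn}{N_{\mathrm{near}}}

\title{Exact Recovery in Riemannian Multi-Manifold Modeling\\ at a Constant Noise Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the clustering of $N$ points sampled from tubes of radius $\tau$ around intersecting submanifolds of a Riemannian manifold. Earlier guarantees exclude a neighborhood of the intersection, which holds a constant fraction of the data when $\tau$ is fixed. For geodesic submanifolds that meet in codimension $m$, and any $\tau$ below a constant, we give an algorithm that assigns every point to a tube containing it. It fails with probability $O(\tau^m/N+e^{-cN})$, and on average only $O(\tau^m+e^{-cN})$ points are not assigned to their nearest submanifold. One case requires an extra factor $\log N$. Lower bounds show that these rates are optimal, including the logarithm. Exact recovery at a fixed noise level is also proved for smooth submanifolds that are not geodesic. When their codimension is one or two, we determine how many derivatives it requires.
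\end{abstract}

\section{Introduction}

Data with values in a Riemannian manifold $M$ often gather around a few low-dimensional submanifolds. Multi-manifold modeling (MMM) asks to sort the points according to these submanifolds, and multi-geodesic modeling (MGM) is the case in which they are geodesic. The difficulty lies at the intersections, where proximity says little about membership.

\citet[Theorem~1]{WSL} gave a guarantee for this problem. They sample $N$ points uniformly from the $\tau$-neighborhood of two compact $d$-dimensional geodesic submanifolds $S_1,S_2$. Let $m=d-\dim(S_1\cap S_2)$. With probability at least $1-CN\exp(-Nr^{d+2}/C)$, their algorithm with radius $r\gg\tau$ is correct outside a subset of expected relative size $C(r+\tau)^m$. The best choice of $r$ leaves out a fraction of order
\begin{equation}\label{eq:old}
\bigl(\tau+(\log N/N)^{1/(d+2)}\bigr)^m .
\end{equation}
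For fixed $\tau$ this does not tend to zero, and the excluded set contains a constant fraction of the points that lie in only one tube. Our aim is to label those points too, at the optimal rate.

\paragraph{Related Work.}
In Euclidean space, \citet{ALZ} cluster two $C^2$ submanifolds by local PCA. Their errors are confined to distance $O(\tau+(\log N/N)^{1/d})$ from the intersection. They allow arbitrary bounded noise, whereas we keep the tubular model of \citet{WSL}. \citet{CLN} use the tubular model, define the true label by the nearest submanifold, and prove that a path distance on simplices separates the components. For noiseless data, \citet{GHL} and \citet{CL} prove spectral convergence of angle-constrained graph Laplacians, and \citet{AB} separate manifolds of different dimensions.

Among parametric methods, \citet{LZ} show that $\ell_p$ fitting of several subspaces can remain biased under noise as $N\to\infty$. \citet{MGFA} estimate mixtures of geodesic factor models on homogeneous spaces at the Hellinger rate $N^{-1/2}$, up to logarithms. To our knowledge, no earlier result gives exact recovery of intersecting clusters at a fixed $\tau>0$.

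Several of our tools have precedents. Linking nearby tangent planes follows \citet{ALZ}, and our test for a plane is related to the slabs of \citet{AB}. The accuracy $1/N$ of a minimum-width fit is familiar from the midrange of a uniform sample. Fitting a boundary by the lowest polynomial above the data is classical \citep{KT}. The squaring of an estimation rate in a classification error resembles the margin effect of \citet{AT}. The lower bounds use a hypercube of hypotheses in the manner of Assouad.

\paragraph{Contributions.}
Theorem~\ref{thm:geo} treats any number of geodesic submanifolds and every $\tau\ge0$ below a constant. It replaces the fraction \eqref{eq:old} by $\tau^m/N$ if a point must be assigned to its nearest submanifold, and by $\tau^m/N^2$ if it must be assigned to a tube that contains it. There is also an exponentially small term, and a factor $\log N$ when $m=1$ and $\dim M\ge d+2$. The second rate is below $1/N$, so with high probability there is no error at all.

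Theorem~\ref{thm:curved} removes the geodesic assumption, an extension proposed by \citet{WSL}, and still obtains exact recovery at fixed $\tau$. Theorem~\ref{thm:lower} shows that Theorem~\ref{thm:geo} is optimal. It also shows that Theorem~\ref{thm:curved} is optimal up to logarithms in codimensions one and two.

\section{Theoretical Preliminaries}

\subsection{The Generative Model}

Let $(M,g)$ be a smooth complete Riemannian manifold of dimension $D$, and let $M_0\subset M$ be compact. Let $S_1,\dots,S_K\subset M_0$, $K\ge2$, be compact connected submanifolds of dimension $1\le d<D$. As in the proofs of \citet{WSL} and \citet{ALZ}, they have no boundary. Write
\[
\rho_k(x)=\dist(x,S_k),\qquad S_k^\tau=\{\rho_k\le\tau\},\qquad U=\textstyle\bigcup_k S_k^\tau .
\]
Let $\nu_k$ be the uniform distribution on $S_k^\tau$, or on $S_k$ if $\tau=0$. The dataset $X=\{x_i\}_{i=1}^N$, $N\ge3$, is sampled i.i.d.\ from a distribution $\mu$. Subspaces at nearby points are compared by parallel transport. We fix an integer $m\ge1$ and a small $\kappa>0$, and assume the following.

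\begin{itemize}
\item[(A1)] In normal coordinates at any $p\in S_k$, the set $S_k$ coincides inside $B(p,\kappa)$ with a graph over $T_pS_k$ of $C^3$ norm at most $1/\kappa$.
\item[(A2)] If $k\ne l$, $p\in S_k$, $p'\in S_l$ and $\dist(p,p')\le\kappa$, then at least $m$ principal angles between $T_pS_k$ and $T_{p'}S_l$ are at least $\kappa$.
\item[(A3)] $\kappa\nu_k\le\mu\le\kappa^{-1}\sum_l\nu_l$ for every $k$.
\end{itemize}

These conditions only make the constants uniform; they do not restrict the model of \citet{WSL}. Indeed, a geodesic $S_k$ equals $\exp_p(T_pS_k)$ for every $p\in S_k$. Two distinct ones therefore appear as distinct linear subspaces in normal coordinates at a common point. By compactness, (A1) and (A2) hold for some $\kappa$ with $m=d-\max_{k\ne l}\dim(S_k\cap S_l)$, or with any $m$ if there are no intersections. The uniform distribution on $U$ satisfies (A3) for all small $\tau$, with $\kappa$ independent of $\tau$.

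Given labels $\mathrm{Id}_i$, we count errors in two ways:
\[
\Nt=\#\{i:\rho_{\mathrm{Id}_i}(x_i)>\tau\},\qquad
\Nn=\#\{i:\rho_{\mathrm{Id}_i}(x_i)>\min_k\rho_k(x_i)\}.
\]
Each count is minimized over permutations of the labels, and is set to $N$ if the number of clusters is wrong. \emph{Exact recovery} means $\Nt=0$. Every point that lies in just one tube then receives that tube's label, and every other point receives the label of one of its tubes. If $\mu$ arises from a mixture, the hidden labels inside the overlap cannot in general be recovered, even when the $S_k$ are known.

Finally, for $0<\epsilon\le1/3$ we put
\[
\lambda(\epsilon)=\begin{cases}\log(1/\epsilon)&\text{if $m=1$ and $D\ge d+2$},\\ 1&\text{otherwise},\end{cases}
\qquad \lambda_N=\lambda(1/N).
\]

\subsection{Basic Geometric Facts}

The letters $c,C$ denote positive constants that depend only on $M,M_0,d,K,\kappa$. Further dependence is indicated, as in $C_r$. We use four standard facts.

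\begin{itemize}
\item[(F1)] The normal exponential map of $S_k$ is a $C$-bi-Lipschitz diffeomorphism from the normal vectors of length at most $c$ onto $\{\rho_k\le c\}$, and $\rho_k(\exp_a v)=|v|$ for these vectors. The volume and intrinsic diameter of $S_k$ lie in $[c,C]$. Hence $\nu_k$ is comparable to the law of $\exp_a(\tau v)$, with $a$ uniform on $S_k$ and $v$ uniform in the unit normal ball. For $\tau>0$, the density of $\mu$ on $U$ is comparable to $\tau^{d-D}$.

\item[(F2)] Let $t\le c$, $a\in S_k$ and $\dist(x,a)\le Ct$. Let $A_k\subset T_xM$ be the affine plane through $t^{-1}\log_xa$ parallel to $T_aS_k$, and put $f_k(u)=t^{-2}\rho_k^2(\exp_x tu)$. On the unit ball,
\[
\|f_k-\dist^2(\cdot,A_k)\|_{C^2}\le Ct,\qquad |\sqrt{f_k}-\dist(\cdot,A_k)|\le Ct .
\]
If the graphs in (A1) are bounded in $C^\beta$, then so is $f_k$.

\item[(F3)] For $k\neq l$, the set $\{a\in S_k:\rho_l(a)\le t\}$ has $d$-volume at most $Ct^m$.

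\item[(F4)] If $q$ is a polynomial of degree at most $j$ on a ball $B\subset\R^n$, and $F\subset B$ has positive measure, then $\sup_B|q|\le(4n\vol B/\vol F)^j\sup_F|q|$.
\end{itemize}

Fact (F1) is the tubular neighborhood theorem, with uniform constants by (A1). For (F2), note that $\nabla\rho_k^2(x)=-2\log_x\pi_k(x)$, where $\pi_k$ is the nearest-point projection. Thus $\rho_k^2$ is as smooth as $S_k$. It vanishes to first order at $a$, with Hessian twice the normal projection, and Taylor's formula gives the first estimate. The second holds because $S_k$ is $Ct^2$-close to its tangent plane at scale $t$. For (F3), assumption (A2) shows that locally $m$ of the equations defining $S_l$ restrict to a submersion on $S_k$, with singular values at least $c$. Fact (F4) is the Remez inequality of \citet{BG}.

\section{Solutions for the MGM and MMM Problems}

Section~\ref{sec:dir} extracts coarse directional information from the data. Section~\ref{sec:sol} refines it in two ways and states the guarantees.

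\subsection{Directional Information}\label{sec:dir}

Let $\G$ be the bundle of pairs $\omega=(p,L)$, where $L\subset T_pM$ is a $d$-dimensional subspace. Give $\G$ a fixed complete Riemannian metric for which $\omega\mapsto p$ is $1$-Lipschitz. Define
\[
\Gamma_k=\{(p,T_pS_k):p\in S_k\},\qquad \Disc_R(\omega)=\{\exp_pu:u\in L,\ |u|\le R\}.
\]
The sets $\Gamma_k$ are connected, and by (A2) they are at distance at least $c$ from one another.

Given a radius $r$, put
\[
\zeta=r^{7/4},\qquad \sigma=r^{1/3}.
\]
Call $\omega$ \emph{$t$-filled} if every point within distance $t$ of $\Disc_r(\omega)$ is within distance $\zeta$ of $X$. Points of other clusters cannot make this test fail, so it remains valid at intersections.

Fix a maximal $r^2$-separated subset of $\G$. Keep its $t$-filled elements, and join two of them when their distance is at most $\sigma$. We call the connected components $G_1,G_2,\dots$ of this graph the \emph{$t$-components}.

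\subsection{Proposed Solutions}\label{sec:sol}

\subsubsection{Algorithm 1: Geodesic Submanifolds}

A geodesic submanifold is determined by one tangent plane. The algorithm estimates that plane far from all intersections and extends it by the exponential map. Its input is $X$, $d$ and $r$. It uses neither $\tau$ nor $K$.

\begin{enumerate}
\item Compute the $0$-components $G_k$.
\item In each $G_k$ choose the element $\omega_k^{0}=(p_k,L_k)$ whose base point is farthest from the base points of the other components. Define the width
\[
W_k(\omega)=\max\{\dist(x,\Disc_{2\sigma}(\omega)):x\in X\cap B(p_k,\sigma)\}.
\]
\item Put $R_j=2^{-j}r^{2/5}$. For $j=0,\dots,N-1$, let $\omega_k^{j+1}$ minimize $W_k$ over a maximal $rR_j$-separated subset of the closed ball of radius $R_j$ around $\omega_k^{j}$.
\item Put $\hat S_k=\Disc_{1/r}(\omega_k^N)$, and assign each $x_i$ to the nearest $\hat S_k$.
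\end{enumerate}

\begin{theorem}\label{thm:geo}
There is a constant $r_0>0$ with the following property. Assume (A1)--(A3), let the $S_k$ be geodesic, and let $0<r\le r_0$ and $0\le\tau\le r^{3/2}$. Then Algorithm~1 satisfies
\[
\E\Nt\le C_r\frac{\tau^m\lambda_N}{N}+C_re^{-c_rN},\qquad
\E\Nn\le C_r\tau^m\lambda_N+C_re^{-c_rN}.
\]
In particular, exact recovery fails with probability at most the first bound.
\end{theorem}

The radius $r$ does not shrink with $N$, and the constants do not depend on $\tau$. The overlap of the tubes has mass $O(\tau^m)$ by (F1) and (F3). So even if every point of the overlap is counted as an error, the expected error fraction is $O(\tau^m+e^{-c_rN})$, which still improves \eqref{eq:old}.

\subsubsection{Algorithm 2: General Submanifolds}

A general submanifold cannot be extrapolated from a distant patch. Near a point that is close to the boundaries of two tubes, we instead fit both boundaries at once. We add one assumption.

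\begin{itemize}
\item[(A4)] No point is within distance $\kappa$ of three of the submanifolds. If $k\ne l$ and $\rho_k(x),\rho_l(x)\le\kappa$, then $\dist(x,S_k\cap S_l)\le\kappa^{-1}\max(\rho_k(x),\rho_l(x))$.
\end{itemize}

The inequality is the usual quantitative form of a clean intersection; compare \citet[Lemma~7]{WSL}. The input is $X$, $d$, the noise level $\tau>0$ and an integer $\beta\ge3$. Put
\[
r=\tau^{2/3},\qquad\eta=\tau^{1/7},\qquad h=(\log N/N)^{1/(\beta+D-1)}.
\]
Compute the $\tau$-components $G_k$. Then label each $x\in X$ as follows.

\begin{enumerate}
\item For each $k$, take $(p_k,L_k)\in G_k$ with $p_k$ nearest to $x$. Let $I=\{k:\dist(x,p_k)\le(1+\eta)\tau\}$. If $|I|\ne2$, or if some $\dist(x,p_k)\le(1-\eta)\tau$, output the index of the nearest $p_k$.
\item Otherwise write $I=\{k,l\}$. For $j\in I$, let $Q_j$ be the squared distance in $T_xM$ to the plane $\tau^{-1}\log_xp_j+L_j$. Let $e$ be the unit vector along $\nabla Q_k(0)+\nabla Q_l(0)$. Give the point $\exp_x(\tau(y+ze))$, $y\perp e$, the coordinates $(y,z)$. Near the origin, write $\{Q_j=1\}$ as a graph $z=\tilde\varphi_j(y)$.
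\item A candidate $q_j$ is a polynomial in $y$ of degree less than $\beta$, with coefficients in $N^{-1}\mathbb Z$. Its coefficients of degree at most two are within $\eta^{1/2}$ of the Taylor coefficients of $\tilde\varphi_j$ at $0$. The others are at most $\log N$ in absolute value.
\item A pair of candidates is feasible if $z\le\max(q_k,q_l)(y)$ for all data points in the cylinder $Z=\{|y|\le h,\ |z|\le\eta^{1/3}\}$. Choose a feasible pair that minimizes, to within $h^\beta$, the mean of $\max(q_k,q_l)$ over $|y|\le h$. Output the index $j$ with the larger $q_j(0)$.
\end{enumerate}
In both algorithms the output is arbitrary if a step is undefined.

\begin{theorem}\label{thm:curved}
There is a constant $\tau_0>0$ with the following property. Assume (A1)--(A4) and $0<\tau\le\tau_0$. Suppose that the graphs in (A1) have $C^\beta$ norm at most $\Lambda$. Then Algorithm~2 satisfies
\[
\E\Nt\le C_{\tau,\beta,\Lambda}\,\lambda_N\,N\Bigl(\frac{\log N}{N}\Bigr)^{2\beta/(\beta+D-1)} .
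\]
Thus exact recovery holds with probability tending to one if $\beta>D-1$. For $C^\infty$ submanifolds and any $\alpha>0$, a suitable $\beta$ gives failure probability $O(N^{-1+\alpha})$.
\end{theorem}

\subsubsection{Optimality}

\begin{theorem}\label{thm:lower}
Let $M=\R^D/\mathbb Z^D$, $K=2$ and $0<\tau\le1/20$, and let $\mu$ be uniform on $U$. Consider any algorithm, which may know $\tau$, and let $N$ be large.
\begin{itemize}
\item[(a)] Let $1\le m\le\min(d,D-d)$. Over geodesic pairs satisfying (A1)--(A3),
\[
\sup\PP(\Nt>0)\ge c\,\tau^m\lambda_N/N,\qquad \sup\PP(\Nn>0)\ge c\min(1,\tau^m\lambda_N).
\]
Here $\kappa$, $c$ and the threshold on $N$ depend only on $D$.
\item[(b)] Let $m=1$, $\beta\ge3$ and $n=\min(d+1,D-1)$. There are $\kappa,\Lambda$, depending only on $D,\beta$, such that over pairs satisfying (A1)--(A4) with $C^\beta$ norms at most $\Lambda$,
\[
\sup\PP(\Nt>0)\ge c_{\tau,\beta}\min\bigl(1,N^{1-2\beta/(\beta+n)}\bigr).
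\]
\end{itemize}
\end{theorem}

When $D\le d+2$ we have $n=D-1$. For small $\tau$, exact recovery uniformly over the class in (b) is then possible if and only if $\beta>D-1$.

\subsubsection{Computational Complexity}

We regard the geometry, $r$ and $\beta$ as fixed. Only boundedly many planes have a base point within $\zeta$ of $X$. The filling test can be run on an $r^2$-net of the tested set, which changes only constants below. The components thus cost $O(N)$ distance evaluations. Algorithm~1 then uses $O(N^2)$ evaluations of the distance from a point to a disc. Algorithm~2 examines $N^{O(1)}$ candidates, with an exponent depending on $D$ and $\beta$.

\section{Proof of Theorem~\ref{thm:geo}}

The proof has three parts. Section~\ref{sec:comp} identifies the components $G_k$ with the sets $\Gamma_k$. Section~\ref{sec:width} shows that $\hat S_k$ is within about $\tau/N$ of $S_k$. A point can then be put in a wrong tube only if it is this close to the boundaries of two tubes. Section~\ref{sec:corner} bounds the mass of such points by essentially the square of the relative error. Throughout, $r$ is below a sufficiently small constant and $\tau\le r^{3/2}$. Only Sections~\ref{sec:width} and~\ref{sec:concl} use that the $S_k$ are geodesic.

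\subsection{Identifying the Components}\label{sec:comp}

Let $\Omega$ be the event that every point of $U$ is within $\zeta/2$ of $X$. By (F1) and (A3), each ball of radius $\zeta/4$ centered in $U$ has mass at least $c_r$, whatever $\tau$ is. A union bound over a $\zeta/4$-net of $U$ gives
\begin{equation}\label{eq:Omega}
\PP(\Omega^c)\le C_re^{-c_rN}.
\end{equation}

\begin{proposition}\label{prop:comp}
Let $t\in\{0,\tau\}$. On $\Omega$ there are exactly $K$ $t$-components. After relabeling:
\begin{itemize}
\item[(a)] every element of $\Gamma_k$ is within $r^2$ of $G_k$;
\item[(b)] every element of $G_k$ is within $Cr^{1/2}$ of $\Gamma_k$;
\item[(c)] if $t=\tau$, then $\rho_k(p)\le C\zeta$ for all $(p,L)\in G_k$.
\end{itemize}
\end{proposition}

\begin{proof}
Suppose that $\omega$ is within $r^2$ of $\Gamma_k$. Then $\Disc_r(\omega)$ lies within $Cr^2$ of $S_k$, so its $t$-neighborhood lies within $Cr^2\le\zeta/2$ of $S_k^\tau$. Hence $\omega$ is filled.

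Conversely, let $\omega=(p,L)$ be filled. Then $\min_k\rho_k\le\tau+\zeta\le2r^{3/2}$ on $\Disc_r(\omega)$. So for some $k$ we have $\rho_k(\exp_pru)\le2r^{3/2}$ on a fraction at least $1/K$ of the unit ball of $L$. Apply (F2) at $p$ with scale $r$. On this fraction, $\dist(u,A_k)\le Cr^{1/2}$. The displacement of $u$ from $A_k$ is affine in $u$, so (F4) extends the bound to the whole unit ball of $L$. Therefore $\omega$ is within $Cr^{1/2}$ of $\Gamma_k$.

The $\Gamma_k$ are connected and $c$-separated, and $r^{1/2}\ll\sigma\ll c$. The filled elements near each $\Gamma_k$ thus form exactly one component. This proves (a) and (b).

For (c), let $l\ne k$. If $S_l$ meets $B(p,2r)$, then by (A2) the largest principal angle between $L$ and $A_l$ is at least $\kappa/2$. In any case, $\rho_l(\exp_pru)\le4r^{3/2}$ holds on a fraction at most $Cr^{1/2}$ of the unit ball of $L$. So on at least half of this ball, the point $y=\exp_pru$ satisfies $\rho_l(y)>4r^{3/2}$ for every $l\ne k$.

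For such $y$, prolong the normal geodesic from $S_k$ through $y$ by length $\tau$. Its endpoint $y'$ has $\rho_k(y')=\rho_k(y)+\tau$ and is within $\zeta$ of a data point. That data point is within $\tau+\zeta$ of $y$, so it can only lie in $S_k^\tau$. Hence $\rho_k(y)\le\zeta$. Applying (F2) and (F4) again gives $\rho_k(p)\le C(\zeta+r^2)$.
\end{proof}

\subsection{Accuracy of the Minimum-Width Fit}\label{sec:width}

Assume $\Omega$. By (F3), some point of $S_k$ is at distance at least $c$ from all other $S_l$. By Proposition~\ref{prop:comp}, the same holds for the point $p_k$ chosen in Step~2. Consequently
\begin{equation}\label{eq:clean}
X\cap B(p_k,\sigma)\subset S_k^\tau .
\end{equation}

We next ask for data near the boundary of each tube in all directions. Let $c_1$ be a small constant, fixed in the next proof. In the unit normal bundle of each $S_k$, take the balls of radius $c_1\sigma/2$ around a maximal $(c_1\sigma/2)$-separated set. Call these balls \emph{cells}. For $0<s\le1$, the \emph{$s$-shell} of a cell consists of the points $\exp_a(tn)$ with $(a,n)$ in the cell and $(1-s)\tau\le t\le\tau$. Let $E_s$ be the event that every $s$-shell contains a data point. There are at most $C_r$ cells, and each $s$-shell has mass at least $c_rs$ by (F1). Thus
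\begin{equation}\label{eq:Es}
\PP(E_s^c)\le C_re^{-c_rNs}.
\end{equation}

\begin{lemma}\label{lem:width}
Assume $\Omega\cap E_s$. Let $\omega$ be within $2r^{2/5}$ of $\omega_k^0$, and put $\delta=\dist(\omega,\Gamma_k)$. Then
\[
(1-s)\tau+c\sigma\delta\le W_k(\omega)\le\tau+C\delta .
\]
\end{lemma}

\begin{proof}
Write $\omega=(p,L)$, and let $(a,T_aS_k)$ be a nearest element of $\Gamma_k$. Both $\delta$ and $\dist(a,p_k)$ are at most $Cr^{2/5}\ll\sigma$. We work in normal coordinates at $a$, in which $S_k$ is locally the subspace $T=T_aS_k$.

Choose an isometry $J:T\to L$ that is $C\delta$-close to the identity, and write
\[
\exp_p(Ju)=u+V(u),\qquad u\in T,\ |u|\le2\sigma .
\]
Smoothness of the exponential map gives $\|V\|_{C^2}\le C\delta$. By \eqref{eq:clean}, every point of $X\cap B(p_k,\sigma)$ is within $\tau$ of some such $u$. This proves the upper bound.

Let $V^\perp$ be the component of $V$ orthogonal to $T$. The distance from $\omega$ to $\Gamma_k$ is at most $C(|V^\perp(0)|+\|dV^\perp(0)\|)$, so this sum is at least $c\delta$. Taylor's formula, whose remainder is $O(\sigma^2\delta)$, gives $u_0$ with $|u_0|\le\sigma/4$ and $|V^\perp(u_0)|\ge c\sigma\delta$. Hence some unit normal $n_0$ to $S_k$ at $u_0$ satisfies $g(n_0,V(u_0))\le-c\sigma\delta$.

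The function $(u,n)\mapsto g(n,V(u))$ is $C\delta$-Lipschitz, and some cell lies within $c_1\sigma$ of $(u_0,n_0)$. If $c_1$ is small, $E_s$ therefore provides a data point $x=\exp_{u'}(tn)\in B(p_k,\sigma)$ with
\[
(1-s)\tau\le t\le\tau,\qquad g(n,V(u'))\le-c\sigma\delta .
\]

To bound the distance from $x$ to the disc, we use a barrier. Let $r_1$ be a constant below the tubular and injectivity radii, and put
\[
b(y)=\dist(y,\exp_{u'}(r_1n))-r_1 .
\]
The function $b$ is $1$-Lipschitz and has bounded second derivatives near $u'$. By (F1) it is nonnegative on $S_k$. Moreover, $\nabla b(u')=-n$ and $b(x)=-t$.

Let $y=u+V(u)$ be a point of $\Disc_{2\sigma}(\omega)$ nearest to $x$. Comparison with $u'+V(u')$ shows that $|u-u'|\le C(\tau+\delta)$. Since $\tau+\delta\ll\sigma$,
\[
b(y)\ge b(u)+db_u(V(u))-C\delta^2\ge-g(n,V(u'))-C(\tau+\delta)\delta\ge c\sigma\delta .
\]
Thus $W_k(\omega)\ge\dist(x,y)\ge b(y)-b(x)\ge(1-s)\tau+c\sigma\delta$.
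\end{proof}

\begin{proposition}\label{prop:fit}
On $\Omega\cap E_s$, the Hausdorff distance between $\hat S_k$ and $S_k$ is at most $C_r(s\tau+2^{-N})$.
\end{proposition}

\begin{proof}
All iterates are within $\sum_jR_j\le2r^{2/5}$ of $\omega_k^0$, and so are all the points they are compared with. Put $\delta_j=\dist(\omega_k^j,\Gamma_k)$. Proposition~\ref{prop:comp} gives $\delta_0\le R_0$.

If $\delta_j\le R_j$, the set searched at step $j$ contains a point within $rR_j$ of $\Gamma_k$. Since $r\ll\sigma$, Lemma~\ref{lem:width} yields
\[
\delta_{j+1}\le\frac{s\tau+CrR_j}{c\sigma}\le\frac{s\tau}{c\sigma}+\frac{R_{j+1}}2 .
\]
Either $\delta_j\le R_j$ for all $j\le N$, or there is a first $j$ with $\delta_j>R_j$. In the second case $R_j<\delta_j\le2s\tau/(c\sigma)$, and the later steps move by at most $2R_j$ in total. In both cases $\delta_N\le C_rs\tau+2^{-N}$.

The radius $1/r$ exceeds the intrinsic diameter of $S_k$. As $S_k$ is geodesic, the Hopf--Rinow theorem gives $\Disc_{1/r}(\omega)=S_k$ for all $\omega\in\Gamma_k$. On a neighborhood of $\Gamma_k$, the map $\omega\mapsto\Disc_{1/r}(\omega)$ is $C_r$-Lipschitz for the Hausdorff distance. The claim follows.
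\end{proof}

\subsection{The Mass of the Ambiguous Points}\label{sec:corner}

\begin{lemma}\label{lem:corner}
Assume (A1)--(A3). For $k\ne l$, $0<\tau\le c$ and $0<\epsilon\le1/3$,
\begin{align}
\mu\{|\rho_k-\tau|\le\epsilon\tau,\ |\rho_l-\tau|\le\epsilon\tau\}&\le C\tau^m\epsilon^2\lambda(\epsilon),\label{eq:corner}\\
\mu\{\rho_k\le\tau,\ |\rho_k-\rho_l|\le\epsilon\tau\}&\le C\tau^m\epsilon\,\lambda(\epsilon).\label{eq:bisector}
\end{align}
\end{lemma}

The proof is in Appendix~\ref{app}. It needs some care because the boundaries of two tubes can be tangent even when the submanifolds meet at a right angle, as happens for two crossing lines in $\R^3$. These tangencies produce the logarithm.

\subsection{Conclusion of Theorem~\ref{thm:geo}}\label{sec:concl}

We may assume that $N$ is large. Suppose that every $\hat S_j$ is within Hausdorff distance $\Delta$ of $S_j$. Let $S_k$ be nearest to $x_i$, and suppose that $x_i$ receives a label $l\ne k$. Then
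\begin{equation}\label{eq:wrong}
\rho_k(x_i)\le\tau,\qquad \rho_k(x_i)\le\rho_l(x_i)\le\rho_k(x_i)+2\Delta .
\end{equation}
If also $\rho_l(x_i)>\tau$, then both distances are within $2\Delta$ of $\tau$.

First let $\tau\le N2^{-N}$. On $\Omega\cap E_1$, a mislabeled point is within $C_rN2^{-N}$ of two submanifolds. By (F1) and (F3), such points have mass at most $C_rN2^{-N}$. Together with \eqref{eq:Omega} and \eqref{eq:Es}, this bounds both expectations by $C_re^{-c_rN}$.

Now let $\tau>N2^{-N}$. For $s\ge1/N$, Proposition~\ref{prop:fit} gives $2\Delta\le C_r's\tau$ on $\Omega\cap E_s$, where $C_r'\ge1$. Put $s_j=2^j/N$ for those $j\ge0$ with $C_r's_j\le1/3$. Fix $i$, and let $j_i$ be the first $j$ for which every $s_j$-shell contains a data point with index other than $i$.

The variable $j_i$ is independent of $x_i$. By \eqref{eq:Es}, it equals $j$ with probability at most $C_re^{-c_r2^j}$, and it is undefined with probability at most $C_re^{-c_rN}$. Using \eqref{eq:Omega}, \eqref{eq:wrong} and \eqref{eq:corner},
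\[
\PP(\rho_{\mathrm{Id}_i}(x_i)>\tau)\le C_re^{-c_rN}+C_r\sum_je^{-c_r2^j}\tau^ms_j^2\lambda_N
\le C_re^{-c_rN}+C_r\frac{\tau^m\lambda_N}{N^2}.
\]
Summing over $i$ gives the bound on $\E\Nt$. The same computation with \eqref{eq:bisector} has $s_j$ in place of $s_j^2$ and gives the bound on $\E\Nn$. \qed

\section{Proof of Theorem~\ref{thm:curved}}

Near an ambiguous point, $U$ is the region below the maximum of two smooth functions. The fit estimates this maximum in $L^1$. We show that it thereby estimates each function on a large part of the domain, and that (F4) carries the estimate to the point itself.

We take $\tau$ below a small constant, and then $N$ large. The symbol $C_*$ denotes constants that may also depend on $\tau,\beta,\Lambda$. We assume $\Omega$, fix $x=x_i$, and put $\epsilon=h^\beta$. Note that $\epsilon h^{D-1}=\log N/N$ and $\epsilon\ge1/N$.

\subsection{Reduction to Two Graphs}

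Here $\zeta=\tau^{7/6}\ll\eta\tau$, so Proposition~\ref{prop:comp} gives $|\dist(x,p_k)-\rho_k(x)|\le\eta\tau$ for every $k$. Thus $I$ contains every $k$ with $x\in S_k^\tau$, and $|I|\le2$ by (A4). Any label produced in Step~1 is therefore correct.

In the remaining case $I=\{k,l\}$, the distances $\rho_k(x),\rho_l(x)$ are within $2\eta\tau$ of $\tau$, and no other tube meets $Z$. Let $f_k,f_l$ be as in (F2), with scale $\tau$. Proposition~\ref{prop:comp} gives $\|f_j-Q_j\|_{C^2}\le C\eta$.

By (A4), we may also apply (F2) with one point $a\in S_k\cap S_l$ for both indices. Both planes then pass through a point $u_0$ with $|u_0|\le C$. The squared distance to either plane is homogeneous of degree two about $u_0$, so
\[
\langle\nabla f_j(0),-u_0\rangle=2+O(\eta),\qquad j=k,l .
\]
The sum of the two gradients thus has norm at least $c$. Each has norm $2+O(\eta)$, and it follows that $\partial_zf_j\ge c$ on a ball of constant radius around the origin.

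By the implicit function theorem, $S_j^\tau\cap Z=\{z\le\varphi_j(y)\}\cap Z$, where $\|\varphi_j\|_{C^\beta}\le C_*$ on $B_h=\{|y|\le h\}$. The derivatives of order at most two of $\varphi_j$ and $\tilde\varphi_j$ at $0$ differ by $O(\eta)$, and $|\varphi_j(0)|\le C\eta$.

\begin{lemma}\label{lem:sep}
Let $q_k,q_l$ be candidates. Let $\psi=\pm(\psi_l-\psi_k)$, where each $\psi_j$ is $\varphi_j$ or $q_j$.
\begin{itemize}
\item[(a)] If $\psi(0)\ge0$, then $\psi\ge0$ on a fraction at least $c_2$ of $B_h$, for a constant $c_2>0$.
\item[(b)] For $0<t\le1$, we have $|\psi|\le t$ on a fraction at most $C\sqrt t/h$ of $B_h$.
\end{itemize}
\end{lemma}

\begin{proof}
Consider first two affine $d$-planes $A_k,A_l$ at distance exactly one from the origin, with largest principal angle at least $\kappa/2$. Let $P_j$ project onto the direction space of $A_j$. Let $n_j$ be the gradient of $\dist(\cdot,A_j)$ at $0$, and assume $\langle n_j,e\rangle\ge c$. Write $\{\dist(\cdot,A_j)=1\}$ near $0$ as $z=\varphi^0_j(y)$, and put $\psi^0=\varphi_l^0-\varphi_k^0$.

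If $n_k\ne n_l$, then $\nabla\psi^0(0)\ne0$. If $n_k=n_l=n$, implicit differentiation identifies the Hessian of $\psi^0$ at $0$ with the form $(P_l-P_k)/\langle n,e\rangle$ on $n^\perp$. This form is nonzero and has trace zero, so it takes both signs.

These configurations form a compact set. Hence either $|\nabla\psi^0(0)|\ge c$, or the Hessian has one eigenvalue at least $c$ and one at most $-c$. Throughout $B_h$, the first two derivatives of $\psi$ are within $C\eta^{1/2}+C_*h\log N$ of those of some $\pm\psi^0$ at $0$.

In the first case, $\partial_v\psi\ge c$ on $B_h$ for all $v$ in a spherical cap of measure at least $c$. The cone over this cap proves (a). In the second case, $\partial_v^2\psi\ge c$ for all $v$ in such a cap. Then $\psi(y)+\psi(-y)\ge0$ on the cone over it, so $\psi\ge0$ at one of $\pm y$, and (a) follows again. In both cases $\{|\psi|\le t\}$ meets each line parallel to $v$ in length at most $C\sqrt t$. This proves (b).
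\end{proof}

\subsection{Conclusion of Theorem~\ref{thm:curved}}

Let $(q_k,q_l)$ be the selected pair, and put $\bar q=\max(q_k,q_l)$ and $\bar\varphi=\max(\varphi_k,\varphi_l)$. Both graphs over $B_h$ lie inside $Z$. The Taylor polynomials of $\varphi_k,\varphi_l$, raised by $C_*\epsilon$ and rounded, form a feasible pair. So the mean of $\bar q-\bar\varphi$ over $B_h$ is at most $C_*\epsilon$.

Now condition on $x_i$. The planes $(p_j,L_j)$ come from a fixed finite set. Hence there are at most $N^{C_*}$ possibilities for the set $U\cap Z\cap\{z>\bar q(y)\}$, and their list depends only on $x_i$. By a union bound, with probability at least $1-N^{-3}$ each of them with mass at least $C_*\log N/N$ contains a data point. The selected one contains none. The density of $\mu$ on $U$ is bounded below, so the mean of $(\bar\varphi-\bar q)_+$ is at most $C_*\epsilon$. Together with the previous bound, this gives
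\begin{equation}\label{eq:L1}
\frac1{\vol B_h}\int_{B_h}|\bar q-\bar\varphi|\le C_*\epsilon .
\end{equation}

For a large number $H$, let $F\subset B_h$ be the set where
\[
|\bar q-\bar\varphi|\le H\epsilon,\qquad|q_l-\varphi_k|>H\epsilon,\qquad|q_k-\varphi_l|>H\epsilon .
\]
By \eqref{eq:L1} and Lemma~\ref{lem:sep}(b), its complement has relative measure at most $C_*/H+C\sqrt{H\epsilon}/h$. Since $\beta>2$, this is at most $c_2/2$ when $H$, and then $N$, are large. At each point of $F$, the maxima $\bar q$ and $\bar\varphi$ are attained by the same index.

Suppose that $x$ receives the label $l$ but $x\notin S_l^\tau$. Then
\[
q_l(0)\ge q_k(0),\qquad\varphi_l(0)<0\le\varphi_k(0).
\]
By Lemma~\ref{lem:sep}(a), the sets $F\cap\{q_l\ge q_k\}$ and $F\cap\{\varphi_k\ge\varphi_l\}$ each have relative measure at least $c_2/2$. On the first, $|q_l-\varphi_l|\le H\epsilon$. On the second, $|q_k-\varphi_k|\le H\epsilon$. Each $\varphi_j$ is within $C_*\epsilon$ of its Taylor polynomial, so (F4) gives $|q_j(0)-\varphi_j(0)|\le C_*\epsilon$ for both $j$.

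It follows that $\varphi_k(0)-\varphi_l(0)\le C_*\epsilon$, so both values are within $C_*\epsilon$ of zero. Therefore $|\rho_j(x)-\tau|\le C_*\epsilon\tau$ for $j=k,l$. By \eqref{eq:corner} and \eqref{eq:Omega}, the probability that $x_i$ is put in a wrong tube is at most $C_*\epsilon^2\lambda_N+N^{-3}+C_re^{-c_rN}$. Summing over $i$ proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:lower}}

We move the two submanifolds by amounts that the data cannot detect, in such a way that a small region changes its correct label.

\subsection{A Testing Lemma}

The lemma applies to either notion of a correct label.

\begin{lemma}\label{lem:test}
Consider pairs $(S_1^\xi,S_2^\xi)$, $\xi\in\{\pm1\}^J$, whose unions of tubes $U^\xi$ all have volume $V$. Let $A,R_1,\dots,R_J$ be disjoint subsets of $\bigcap_\xi U^\xi$. Assume the following.
\begin{itemize}
\item[(i)] On $A$ the only correct label is $1$, and $\vol A\ge cV$.
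\item[(ii)] On $R_j$ the only correct label is $1$ if $\xi_j=1$ and $2$ if $\xi_j=-1$. Also $\vol R_j\ge pV$, where $p\le1/N$.
\item[(iii)] Changing $\xi_j$ changes $U^\xi$ only inside a fixed set $\Delta_j$ with $\vol\Delta_j\le CV/N$.
\end{itemize}
Then for large $N$, every algorithm makes an error with probability at least $c'\min(1,JNp)$ for some $\xi$. Here $c'$ depends only on $c$ and $C$.
\end{lemma}

\begin{proof}
Shrink each $R_j$ to volume $pV$, and remove $\bigcap_\xi U^\xi$ from each $\Delta_j$. Call $j$ \emph{undecided} if $R_j$ contains one of $x_2,\dots,x_N$ and $\Delta_j$ contains none. Let $Y$ count the undecided indices.

Under every $\xi$, a given index is undecided with probability at least $(N-1)p(1-p-C/N)^{N-2}\ge c'Np$. It is undecided with probability at most $Np$, and two given indices are with probability at most $(Np)^2$. Hence
\[
\PP(Y\ge1)\ge(\E Y)^2/\E Y^2\ge c'\min(1,JNp).
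\]
Independently, $x_1\in A$ with probability at least $c$.

Draw $\xi$ uniformly, and condition on a dataset with $x_1\in A$ and an undecided index $j$. The likelihood $V^{-N}\mathbf 1\{X\subset U^\xi\}$ does not depend on $\xi_j$, so $\xi_j$ is a fair coin. An error-free output puts a point of $R_j$ in the cluster of $x_1$ exactly when $\xi_j=1$. The conditional probability of an error is thus at least $1/2$.
\end{proof}

\subsection{Geodesic Submanifolds}

Write a point of the torus as $(w,u,v,z)$, with blocks of sizes $d-m$, $m$, $m$ and $D-d-m$, and entries in $[-1/2,1/2)$. Start from $\{v=0,z=0\}$ and $\{u=0,z=0\}$. For $\xi=\pm1$, translate the first by $\xi\epsilon e_1$ and the second by $-\xi\epsilon e_2$. Here $e_1,e_2$ are the unit vectors of two coordinates $b_1,b_2$, chosen in one of two ways:
\[
\text{type I: }(b_1,b_2)=(v_1,u_1),\qquad\text{type II: }(b_1,b_2)=(z_1,z_1).
\]
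We use type II when $m=1$ and $D\ge d+2$, and type I otherwise. Type I pairs intersect in dimension $d-m$, while type II pairs narrowly miss each other. Both satisfy (A1)--(A3).

Put $a_1=|v|^2+|z|^2+\epsilon^2-\tau^2$ and $a_2=|u|^2+|z|^2+\epsilon^2-\tau^2$. Near the tubes,
\[
\rho_1^2-\tau^2=a_1-2\xi\epsilon b_1,\qquad\rho_2^2-\tau^2=a_2+2\xi\epsilon b_2 .
\]
So the labels behave as in (ii) on the following sets, for $\Nt$ and $\Nn$ respectively:
\begin{align*}
R&=\{|a_1|<2\epsilon b_1,\ |a_2|<2\epsilon b_2\},\\
R'&=\{|a_1-a_2|<2\epsilon(b_1+b_2),\ |u|,|v|,|z|\le\tau/2\}.
\end{align*}

Take $J=1$ and $\epsilon=\tau/N$. The map $x\mapsto-x$ exchanges the two configurations, so they have the same volume $V\asymp\tau^{D-d}$. Their unions differ only in shells of relative thickness $O(1/N)$, which gives (iii). The set $A=\{|(v,z)|\le\tau/2,\ |u|\ge1/4\}$ satisfies (i).

To find $p$, measure $(u,v,z)$ in units of $\tau$. A set of volume $\gamma$ in these units has mass comparable to $\tau^m\gamma$.

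For type I and $|z|\le1/2$, the conditions defining $R$ leave each of $u$ and $v$ a set of volume at least $c/N$. So $R$ has volume at least $c/N^2$. Restricting to $u_1,v_1\ge1/4$ shows that $R'$ has volume at least $c/N$.

For type II, take $z_1\ge1/2$ and $t=1-N^{-2}-|z|^2\in[1/N,1/2]$. In $R$, each of $u$ and $v$ then ranges over a set of length at least $c/(N\sqrt t)$. So $R$ has volume at least
\[
cN^{-2}\int_{1/N}^{1/2}\frac{dt}t\ge cN^{-2}\log N .
\]
For $z_1\ge1/4$ and $|z|\le1/2$, the section of $R'$ contains $\{|u^2-v^2|<1/N,\ |u|,|v|\le1/2\}$, which has area at least $c\log N/N$.

Lemma~\ref{lem:test}, with $p=c\tau^m\lambda_N/N^2$ and with $p=\min(1,c\tau^m\lambda_N)/N$, proves (a).

\subsection{General Submanifolds}

Now $m=1$, and constants may depend on $\tau$ and $\beta$. We localize the same translations. Put $h=N^{-1/(\beta+n)}$ and $\epsilon=h^\beta$. If $D=d+1$, use type I and put $t_0=\tau$. Otherwise use type II and put $t_0=2h$.

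Choose $J\asymp h^{1-d}$ points $w_j$ at mutual $\ell^\infty$ distance at least $5h$. Let $\chi:\R^d\to[0,1]$ be smooth, supported in $[-1,1]^d$ and equal to one on $[-1/2,1/2]^d$. Define
\begin{gather*}
F_\xi(w,t)=\epsilon\sum_j\xi_j\,\chi\Bigl(\frac{w-w_j}h,\frac{t-t_0}h\Bigr),\\
S_1^\xi=\{(w,t,0,0)+F_\xi(w,t)e_1\},\qquad S_2^\xi=\{(w,0,t,0)-F_\xi(w,t)e_2\}.
\end{gather*}
The function $F_\xi$ has $C^\beta$ norm bounded in terms of $D,\beta$. Its slope is $O(h^2)$, and it vanishes at $t=0$. Hence (A1)--(A4) hold. The set $A$ above still satisfies (i).

A point of a tube and its nearest point on the graph have base coordinates within $O(h^2)$ of each other. So in the slab $\{|w-w_j|_\infty\le2h\}$ the tubes depend only on $\xi_j$, and outside the slabs they do not depend on $\xi$. Exchanging $u$ and $v$ preserves each slab and maps $U^\xi$ to $U^{-\xi}$. All $U^\xi$ therefore have the same volume.

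Changing $\xi_j$ affects membership in the first tube only at points of the $j$th slab with
\[
|u-t_0|\le2h,\qquad\bigl||(v,z)|-\tau\bigr|\le\epsilon .
\]
These points have volume $O(\epsilon h^d)$. Membership in the union is affected only if also $|(u,z)|\ge\tau-\epsilon$. For type II this forces $v^2\le u^2+C\epsilon\le Ch^2$, which reduces the volume to $O(\epsilon h^{d+1})$. The second tube is symmetric. In both cases $\vol\Delta_j\le C\epsilon h^n=C/N$, which is (iii).

Let $R_j$ be the part of $R$ where $|w-w_j|_\infty$, $|u-t_0|$ and $|v-t_0|$ are at most $h/4$. There the distances agree with those to the translated flat submanifolds, so the labels behave as in (ii). For type I, each of $u,v$ ranges over an interval of length $2\epsilon$. For type II, restrict to $z_1\ge\tau/2$ and $\tau^2-\epsilon^2-|z|^2\in[(1.9h)^2,(2.1h)^2]$. These $z$ have volume at least $ch^2$, and each of $u,v$ then ranges over a length at least $c\epsilon/h$.

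In both cases $\vol R_j\ge c\epsilon^2h^{d-1}$. We may take $p=c\epsilon^2h^{d-1}\le1/N$. Then $JNp\asymp N\epsilon^2=N^{1-2\beta/(\beta+n)}$, and Lemma~\ref{lem:test} proves (b). \qed

\section{Conclusions}

In the tubular model, intersections do not prevent exact recovery at a fixed noise level. Errors arise only near the meeting of two tube boundaries, and with high probability that region contains no data point. The rates are optimal for geodesic submanifolds, and optimal up to logarithms for general submanifolds of codimension at most two. In higher codimension the smoothness threshold lies between $d+1$ and $D-1$, and we have not determined it. The results rely on a density that stays positive up to the boundary of the tubes. The constants have not been optimized, and we make no claim about practical performance.

\appendix
\section{Supplementary Details for the Proof of Theorem~\ref{thm:geo}}\label{app}

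\subsection{A Sublevel Estimate}

\begin{lemma}\label{lem:sub}
Let $H$ be an invertible symmetric $j\times j$ matrix, $j\ge2$. Let $f$ be $C^2$ on a convex subset of the unit ball of $\R^j$, with $\|\nabla^2f-H\|\le1/(2\|H^{-1}\|)$. For $\epsilon\le1/3$, the set where $f$ lies in a given interval of length $6\epsilon$ has volume $O(\epsilon)$ if $j\ge3$, and $O(\epsilon\log(1/\epsilon))$ if $j=2$. The constants depend only on $j$, $\|H\|$ and $\|H^{-1}\|$.
\end{lemma}

\begin{proof}
The map $\nabla f$ is bi-Lipschitz, so $\{|\nabla f|\le t\}$ has diameter $O(t)$. The part where $|\nabla f|\le\sqrt\epsilon$ thus contributes $O(\epsilon^{j/2})$.

For $\sqrt\epsilon\le t\le1$, cover $\{t\le|\nabla f|\le2t\}$ by $O(1)$ convex sets of diameter $O(t)$, on each of which one directional derivative is at least $t/2$. Integration along that direction bounds the contribution by $O(\epsilon t^{j-2})$. In the same way $\{|\nabla f|\ge1\}$ contributes $O(\epsilon)$. Summing over dyadic $t$ proves the lemma.
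\end{proof}

\subsection{Proof of Lemma~\ref{lem:corner}}

By (F1) and (F3), the set $\{\rho_k,\rho_l\le3\tau\}$ has volume at most $C\tau^{m+D-d}$. Fix a constant $c_0\le1$. By packing, each of the two sets in the lemma is covered by $C\tau^{m-d}$ balls of radius $c_0\tau$ centered in that set.

Rescale such a ball as in (F2), with $t=\tau$. The density of $\mu$ is at most $C\tau^{d-D}$. So it suffices to bound the rescaled volume in one ball by $C\epsilon^2\lambda(\epsilon)$ for \eqref{eq:corner}, and by $C\epsilon\lambda(\epsilon)$ for \eqref{eq:bisector}. We may assume that $\epsilon$ is below a constant. Let $L_j$ be the direction space of $A_j$, and $P_j$ the projection onto it.

\paragraph{Proof of \eqref{eq:bisector}.}
On the set in question, $|f_l-f_k|\le3\epsilon$. The Hessian of $f_l-f_k$ is within $C\tau$ of $2(P_k-P_l)$. The nonzero eigenvalues of $P_k-P_l$ are $\pm\sin\theta$, where $\theta$ runs over the nonzero principal angles. By (A2), at least $2m$ of them have absolute value at least $c$. Lemma~\ref{lem:sub} on the span of $2m$ such eigenvectors, and Fubini's theorem, give the bound unless $D=d+1$.

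If $D=d+1$, write $\sqrt{f_j}=|s_j|$, where $s_j$ is the rescaled signed distance. By (A2), each of $s_k\pm s_l$ has a directional derivative at least $c$ throughout the ball. So each of the sets $\{|s_k\pm s_l|\le\epsilon\}$ has volume at most $C\epsilon$.

\paragraph{Proof of \eqref{eq:corner}.}
We must bound the volume of $\{|f_k-1|\le3\epsilon,\ |f_l-1|\le3\epsilon\}$ near the origin. The pair $(f_k,f_l)$ is $C(\tau+\epsilon)$-close in $C^2$ to a \emph{model pair}. By this we mean the squared distances to two affine $d$-planes at distance one from the origin, with at least $m$ principal angles of at least $\kappa/2$.

Model pairs form a compact set. It is therefore enough to find, for each model pair, a ball around the origin and a $C^2$ neighborhood of the pair on which the bound holds uniformly. A finite subcover then fixes $c_0$.

Let $2n_k,2n_l$ be the gradients of the model pair at $0$. If $n_l\ne\pm n_k$, then $(f_k,f_l)$ is a submersion near $0$, and the volume is at most $C\epsilon^2$.

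Suppose that $n_l=\pm n_k$, and write $n=n_k$. Then $n$ is orthogonal to $L_k+L_l$, so $D\ge d+2$. Put $f=f_l\mp f_k$. For the model pair, $\nabla f(0)=0$ and the Hessian of $f$ is
\[
H=2(P_k-P_l)\qquad\text{or}\qquad H=2(2I-P_k-P_l).
\]
Let $W$ be the orthogonal complement of $L_k\cap L_l$ in $L_k+L_l$. It lies in $n^\perp$, has dimension at least $2m$, and is invariant under both matrices. Their kernels are $(L_k\cap L_l)\oplus(L_k+L_l)^\perp$ and $L_k\cap L_l$ respectively. Hence $H$ is invertible on $W$.

Near the origin, use as coordinates the projection $y\in n^\perp$ and the value $t=f_k$. For the model pair, the Hessian of $f$ in $y$ at $(y,t)=(0,1)$ is the restriction of $H$ to $n^\perp$, because $\nabla f(0)=0$. This Hessian depends continuously on the first two derivatives of $f_k$ and $f_l$. It thus stays close to that restriction on a small ball, for all nearby pairs.

Fix $t$ and the component of $y$ orthogonal to $W$. The condition $|f_l-1|\le3\epsilon$ confines $f$ to an interval of length $6\epsilon$. By Lemma~\ref{lem:sub}, the corresponding subset of $W$ has volume at most $C\epsilon\lambda(\epsilon)$; the logarithm arises only if $\dim W=2$, which forces $m=1$. Integrating over the other components of $y$ and over $|t-1|\le3\epsilon$ gives $C\epsilon^2\lambda(\epsilon)$. \qed

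\end{document}
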